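\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Dimension-Dependent Approximation Factors for Sampling Vectors and Tensors in Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the placement of $L$ sensors at $N$ candidate sites for a signal that follows a $K$-dimensional linear model, with the frame potential as the cost. Li, Liang, Zhou and Xie showed that, when the entries of each row of the factor matrix share a sign, $\mathcal{O}(NK^2)$ operations suffice to obtain a fraction $1-\frac{L}{N+L}$ of the optimal reduction of the frame potential. We raise this factor to $1-\frac{L}{N+L}\min\{1,\frac{K}{N-L}\}$ for every real factor matrix. At any fixed sampling rate $L/N$, the new factor tends to one as $K/N\to0$. A deterministic polynomial-time algorithm attains it, and a randomized algorithm comes within a factor $1+\eps$ of the same loss in $\mathcal{O}(\eps^{-1}NK^2\log^2(N/\eps))$ operations. The loss is asymptotically optimal, including its constant: at every fixed sampling rate and for small $K/N$, reducing it by a factor $1-\eps$ is NP-hard, even for nonnegative matrices. Finally, we extend the guarantee to Kronecker-structured sampling of tensors, where the losses of the modes do not accumulate.
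\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{hysical} fields, images and videos have many entries, but they are often governed by a few parameters through a known linear or multilinear model. Such a signal can be recovered from part of its entries by solving a linear inverse problem. When each measurement is costly, one has to decide which entries to observe. This is a combinatorial problem, and a method for it is judged by its running time and by its approximation factor.

For vector signals, the task is to keep $L$ rows of an $N\times K$ matrix. Joshi and Boyd \cite{JB} approached it by convex relaxation. Ranieri et al.\ \cite{RCV} used the frame potential (FP) as a proxy for the mean square error, and proved that their greedy method FrameSense obtains a fraction $1-1/e$ of the largest possible reduction of the FP. Recent noise-aware variants have the same factor \cite{HSG}. Li et al.\ \cite{FFW} introduced the fast Frank-Wolfe algorithm (FFW), which costs $\mathcal{O}(NK^2)$, and proved the factor $N/(N+L)$ under a sign condition on the rows. The reduction of the FP is also a weighted maximum vertex coverage function. For such functions, linear programming gives the factor $3/4$ \cite{AS}, and semidefinite programming gives about $0.929$, which is optimal for general graphs under the Unique Games Conjecture \cite{RT,Man,AuS}. None of these factors depends on $K$, although $K\ll N$ is the reason why sampling is possible.

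For tensor signals, Ortiz-Jim\'enez et al.\ \cite{OCCL} selected rows in each mode under a common budget and proved the factor $1/2$ for a greedy method. The tensor bound of \cite{FFW} requires the sign condition and contains Taylor remainders that are not estimated. The continuous greedy method of Li, Xu and Xie \cite{SRCG} has a factor that approaches $1-1/e$.

This paper has three results, all expressed through
\begin{equation}\label{eta}
\eta(N,L,K)=\frac{L}{N+L}\cdot\min\Big\{1,\frac{K}{N-L}\Big\}.
\end{equation}
First, for vectors we obtain the factor $1-\eta$ with no condition on the signs or the norms of the rows (Theorem \ref{th:exact}), and the factor $1-(1+\eps)\eta$ at nearly the cost of FFW (Theorem \ref{th:fast}). The loss $L/(N+L)$ of \cite{FFW} is thus multiplied by $K/(N-L)$. Once $N-L\ge8K$, the factor $1-\eta$ exceeds all the constants above, and it tends to one as $(N-L)/K$ grows. Second, we prove that the factor $1-(1-\eps)\eta$ is NP-hard to achieve for small $K/N$, even under the sign condition of \cite{FFW} (Theorem \ref{th:hard}). Third, we prove a guarantee of the same kind for tensors of any order (Theorem \ref{th:tensor}).

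Several of our tools are known. The rounding of a convex quadratic relaxation, with the diagonal terms as the error, goes back to Skutella \cite{Sku}; see also \cite{CEZ}. Pipage rounding is due to Ageev and Sviridenko \cite{AS}. We bound the diagonal terms through the sum of leverage scores, a classical device in optimal design \cite{KW}, and our coordinate descent estimate follows the pattern of \cite{SZ}. The closest hardness result known to us is that of Spielman and Zhang \cite{SpZ}, which concerns the spectral norm of signed sums of rank-one matrices and is tight up to a constant. Our reduction combines the complementary sets of Lund and Yannakakis \cite{LY} with graphs of low-degree polynomials, as in \cite{NW}.

\section{Problem statements}
We write $\|\cdot\|_F$ for the Frobenius norm, $(\cdot)^\dagger$ for the pseudoinverse, $\be_i$ for a coordinate vector, $[q]$ for $\{1,\dots,q\}$, and $|\bx|$ for the sum of the entries of $\bx\ge0$.

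A signal of order $R$ has the form $(\bPsi_1\otimes\cdots\otimes\bPsi_R)\boldsymbol{g}$, where the known factor matrices $\bPsi_r\in\mathbb{R}^{N_r\times K_r}$ have full column rank and $N_r>K_r$. Let $\cN_r$ be the set of rows of $\bPsi_r$, let $\cN$ be the disjoint union of these sets, and put $N=\sum_rN_r$ and $K=\sum_rK_r$. A sampler keeps a set $\cL=\bigcup_r\cL_r$ with $\cL_r\subseteq\cN_r$. If $\bu_i$ denotes row $i$, written as a column vector, the FP of the sampler is \cite{OCCL}
$$
F(\cL)=\prod_{r=1}^RF_r(\cL_r),\qquad F_r(\cL_r)=\sum_{i,j\in\cL_r}\langle\bu_i,\bu_j\rangle^2 .
$$
For an integer budget $K\le L<N$, the problem of \cite{OCCL,FFW} is
\begin{equation}\label{P}
\min F(\cL)\quad\text{s.t.}\quad\sum_{r=1}^R|\cL_r|=L,\qquad|\cL_r|\ge K_r\quad(r=1,\dots,R).
\end{equation}
Vector signals correspond to $R=1$. The reduction obtained by discarding a set $\cS$ is $G(\cS)=F(\cN)-F(\cN\setminus\cS)$. We denote by $\cL^*$ an optimal solution, by $\cL'$ the output of the algorithm under discussion, and by $\cS^*,\cS'$ their complements. We abbreviate
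$$
\theta=\min\Big\{1,\frac K{N-L}\Big\},\qquad\eta=\eta(N,L,K)=\frac{\theta L}{N+L}.
$$
Statements about polynomial time refer to rational input. Explicit complexities count arithmetic operations, as in \cite{FFW}.

The result to be improved is \cite[Theorem 2]{FFW}: if $R=1$, the factor matrix is non-orthogonal, and the entries of each row share a sign, then FFW achieves $G(\cS')>\frac N{N+L}G(\cS^*)$.

\section{Preliminaries}
In this section $R=1$. We compare the multilinear extension of $F$, which can be rounded, with a convex function, which can be minimized. For $\bx\in[0,1]^N$ let
$$
\bT(\bx)=\sum_ix_i\bu_i\bu_i^T,\qquad f(\bx)=\|\bT(\bx)\|_F^2,\qquad g_i(\bx)=\bu_i^T\bT(\bx)\bu_i,\qquad w_i=\|\bu_i\|^4 .
$$
The function $f$ is convex, $f(\mathbf{1}_\cL)=F(\cL)$, and
\begin{equation}\label{coord}
f(\bx+\xi\be_i)=f(\bx)+2\xi g_i(\bx)+\xi^2w_i .
\end{equation}
The multilinear extension $\widetilde F(\bx)$ is the mean of $F(\cL)$ when each row $i$ is kept independently with probability $x_i$. Hence
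\begin{equation}\label{ML}
\widetilde F(\bx)=\sum_iw_ix_i+\sum_{i\ne j}\langle\bu_i,\bu_j\rangle^2x_ix_j=f(\bx)+\sum_iw_ix_i(1-x_i).
\end{equation}
This formula appears in \cite{SRCG}. The expression in \cite[Theorem 1]{FFW} omits the last sum, which vanishes at the vertices of the cube. That sum determines our approximation factor.

\begin{lemma}[Pipage rounding \cite{AS}]\label{le:pipage}
From $\bx\in[0,1]^N$ one can compute, in $\mathcal{O}(NK^2)$ operations, a point $\by\in[0,1]^N$ with at most one fractional coordinate such that $|\by|=|\bx|$ and $\widetilde F(\by)\le\widetilde F(\bx)$. If $|\bx|$ is an integer, then $\by$ is integral.
\end{lemma}
\begin{IEEEproof}
Let $x_i$ and $x_j$ be fractional. By \eqref{ML}, the map $\xi\mapsto\widetilde F(\bx+\xi(\be_i-\be_j))$ is a quadratic with leading coefficient $-2\langle\bu_i,\bu_j\rangle^2\le0$. So one end of the feasible segment is no worse than $\bx$, and moving there makes a further coordinate integral. There are at most $N$ moves, and each costs $\mathcal{O}(K^2)$ if $\bT(\bx)$ is maintained.
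\end{IEEEproof}

For a real budget $\ell\in[0,N]$ define
$$
\phi(\ell)=\min\{\|\bT(\bx)\|_F:\ \bx\in[0,1]^N,\ |\bx|=\ell\}.
$$
For rational $\ell$, a minimizer is found in polynomial time by convex quadratic programming \cite{KTK}. We have $\phi(L)^2\le F(\cL^*)$ and $\phi(N)^2=F(\cN)$. The function $\phi$ is convex and nonnegative with $\phi(0)=0$, so it is nondecreasing. By the triangle inequality it is Lipschitz with constant $\max_i\|\bu_i\|^2\le\phi(N)$. Its one-sided derivatives satisfy
\begin{equation}\label{slopes}
\frac{\phi(\ell)}\ell\le\phi'_-(\ell)\le\phi'_+(\ell)\le\frac{\phi(N)-\phi(\ell)}{N-\ell}\qquad(0<\ell<N).
\end{equation}
Put $\lambda(\ell)=\phi(\ell)\phi'_-(\ell)$ for $0<\ell\le N$. This function is nondecreasing and at most $F(\cN)$, and $2\lambda$ is the left derivative of the convex function $\phi^2$. Convexity gives $\phi(\ell)\le\frac\ell N\phi(N)$, that is, $\frac{\phi(\ell)}{\phi(N)+\phi(\ell)}\le\frac\ell{N+\ell}$. Together with \eqref{slopes}, this yields
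\begin{equation}\label{lam}
(N-\ell)\lambda(\ell)\le\phi(\ell)\big(\phi(N)-\phi(\ell)\big)\le\frac\ell{N+\ell}\big(F(\cN)-\phi(\ell)^2\big).
\end{equation}

The dimension $K$ enters through the following theorem.

\begin{theorem}\label{th:key}
(a) Let $\bx\in[0,1]^N$ and $\mu\ge0$, and suppose that $g_i(\bx)\le\mu$ whenever $x_i>0$. Then $\langle\bw,\bx\rangle\le\mu K$.

(b) If $\bx$ attains $\phi(\ell)$, where $0<\ell\le N$, then $\langle\bw,\bx\rangle\le K\lambda(\ell)$ and
\begin{equation}\label{key}
\widetilde F(\bx)\le\phi(\ell)^2+\min\{K,N-\ell\}\,\lambda(\ell).
\end{equation}
\end{theorem}
\begin{IEEEproof}
(a) Write $\bT=\bT(\bx)$. If $x_i>0$, then $\bu_i$ lies in the range of $\bT$, and the Cauchy--Schwarz inequality gives
$$
w_i=\big\langle\bT^{1/2}\bu_i,(\bT^\dagger)^{1/2}\bu_i\big\rangle^2\le g_i(\bx)\,\bu_i^T\bT^\dagger\bu_i\le\mu\,\bu_i^T\bT^\dagger\bu_i .
$$
Therefore $\sum_iw_ix_i\le\mu\operatorname{tr}(\bT^\dagger\bT)\le\mu K$.

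(b) If $x_i>0$, then \eqref{coord} gives $\phi(\ell-\xi)^2\le\phi(\ell)^2-2\xi g_i(\bx)+\xi^2w_i$ for small $\xi>0$. Letting $\xi\to0$ shows that $g_i(\bx)\le\lambda(\ell)$, so (a) applies with $\mu=\lambda(\ell)$. For the same indices, $w_ix_i\le g_i(\bx)\le\lambda(\ell)$. The last sum in \eqref{ML} is thus at most $K\lambda(\ell)$, and also at most $\lambda(\ell)\sum_i(1-x_i)=(N-\ell)\lambda(\ell)$.
\end{IEEEproof}

\section{Algorithm for Sampling Vectors}
Throughout this section $R=1$ and $\bPsi=\bPsi_1$.

\subsection{The Algorithm}
Our deterministic method computes a point that attains $\phi(L)$ and rounds it by Lemma \ref{le:pipage}. A fast method can only minimize approximately, and Theorem \ref{th:key}(b) does not apply to approximate minimizers. We therefore include the rounding error in the objective and put a price $\mu$ on the budget:
$$
h(\bx)=f(\bx)+\langle\bw,\bx\rangle\ \ge\ \widetilde F(\bx),\qquad H_\mu(\bx)=h(\bx)-2\mu(|\bx|-L).
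$$
Both functions are convex. By \eqref{coord}, for $\mu>0$ the best value of the single coordinate $x_i$ for $H_\mu$ is the point of $[0,1]$ nearest to $x_i-\frac12+(\mu-g_i(\bx))/w_i$, or $1$ if $w_i=0$.

\begin{algorithm}[H]
\caption{Coordinate Descent and Rounding for Vector Signals}\label{alg1}
{\bf Input:} $\bPsi\in\mathbb{R}^{N\times K}$; $L$; $\eps\in(0,1]$

1: Let $\cL_{\rm FFW}$ consist of the $L$ rows with the smallest $g_i(\mathbf{1})$, as in \cite{FFW}. If $K\ge N-L$, return $\cL_{\rm FFW}$.

2: Set $\delta=\eps/16$, $J=\lceil\log_2(4N^2/\eps)\rceil$ and $I=\lceil(12N/\delta)\ln(2N^2J/\delta)\rceil$.

3: Set $(\mu^-,\bx^-)=(0,\mathbf{0})$ and $(\mu^+,\bx^+)=(F(\cN),\mathbf{1})$.

4: {\bf For} $J$ rounds {\bf do}

5: \qquad Set $\mu=(\mu^-+\mu^+)/2$ and $\bx=\mathbf{0}$.

6: \qquad Repeat $I$ times: draw $i\in[N]$ uniformly and minimize $H_\mu$ over $x_i\in[0,1]$.

7: \qquad If $|\bx|\le L$, set $(\mu^-,\bx^-)=(\mu,\bx)$. Otherwise set $(\mu^+,\bx^+)=(\mu,\bx)$.

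8: {\bf End}

9: Take the convex combination $\bar\bx$ of $\bx^-$ and $\bx^+$ with $|\bar\bx|=L$, and round it by Lemma \ref{le:pipage}.

10: {\bf Return} the better of the rounded set and $\cL_{\rm FFW}$.
\end{algorithm}

A coordinate step evaluates one $g_i(\bx)$ and makes a rank-one update of $\bT(\bx)$, so it costs $\mathcal{O}(K^2)$. Steps 1, 3 and 9 cost $\mathcal{O}(NK^2)$. The total is $\mathcal{O}(JIK^2)=\mathcal{O}(\eps^{-1}NK^2\log^2(N/\eps))$. Table \ref{tab1} compares the methods.

\begin{table}[h]
\centering
\caption{Complexity and approximation factor for $G$ when $R=1$ and $K\le N-L$}\label{tab1}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline\hline
Method & Complexity & Factor\\\hline
FrameSense \cite{RCV} & $\mathcal{O}(N^3)$ & $1-1/e$\\
FFW \cite{FFW} & $\mathcal{O}(NK^2)$ & $1-L/(N+L)$\\
Semidefinite programming \cite{RT,Man,AuS} & polynomial & $\approx0.929$\\
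Theorem \ref{th:exact} & polynomial & $1-KL/(N^2-L^2)$\\
Theorem \ref{th:fast} & $\mathcal{O}(\eps^{-1}NK^2\log^2(N/\eps))$ & $1-(1+\eps)KL/(N^2-L^2)$\\
Theorem \ref{th:hard} (small $K/N$) & NP-hard & $1-(1-\eps)KL/(N^2-L^2)$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Near-optimality for Vector Signals}
We begin with the deterministic method. Let $\Gamma=F(\cN)-\phi(L)^2$, and note that $\Gamma\ge G(\cS^*)$.

\begin{theorem}\label{th:exact}
Let $\bx^*$ attain $\phi(L)$, and let $\cL'$ be obtained from $\bx^*$ by Lemma \ref{le:pipage}. For every real factor matrix,
\begin{equation}\label{mainG}
G(\cS')\ge\Big(1-\frac L{N+L}\min\Big\{1,\frac K{N-L}\Big\}\Big)G(\cS^*)
\end{equation}
and
\begin{equation}\label{mainF}
F(\cL')\le(1-\theta)F(\cL^*)+\theta\sqrt{F(\cL^*)F(\cN)}.
\end{equation}
If $K\ge N-L$, both bounds also hold for $\cL'=\cL_{\rm FFW}$.
\end{theorem}
\begin{IEEEproof}
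Lemma \ref{le:pipage}, \eqref{key} and the first inequality of \eqref{lam} give
\begin{equation}\label{master}
F(\cL')\le\phi(L)^2+\theta\,\phi(L)\big(\phi(N)-\phi(L)\big).
\end{equation}
By the second inequality of \eqref{lam}, the right side is at most $\phi(L)^2+\eta\Gamma$. So $G(\cS')\ge(1-\eta)\Gamma$, which implies \eqref{mainG}. The right side of \eqref{master} also equals $(1-\theta)\phi(L)^2+\theta\phi(L)\phi(N)$, and $\phi(L)^2\le F(\cL^*)$ gives \eqref{mainF}.

Finally, since $g_i(\mathbf{1})=\sum_j\langle\bu_i,\bu_j\rangle^2$,
$$
F(\cL_{\rm FFW})\le\sum_{i\in\cL_{\rm FFW}}g_i(\mathbf{1})\le\sum_ix_i^*g_i(\mathbf{1})=\operatorname{tr}\big(\bT(\bx^*)\bT(\mathbf{1})\big)\le\phi(L)\phi(N).
$$
This is \eqref{master} with $\theta=1$.
\end{IEEEproof}

Inequality \eqref{mainF} also improves the bound on the FP itself in \cite[Theorem 3]{FFW}. Let $L_{\min}$ be the sum of the $L$ smallest values $\|\bu_i\|^2$, assume it is positive, and put $\beta=KF(\cN)/L_{\min}^2$. The bound of \cite{FFW} on $F(\cL')/F(\cL^*)$ is $\gamma=1+\frac L{N+L}(\beta-1)$. Every set satisfies $KF(\cL)\ge(\sum_{i\in\cL}\|\bu_i\|^2)^2$, so $F(\cN)/F(\cL^*)\le\beta$ and $\sqrt\beta\ge N/L$. Hence \eqref{mainF} gives
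$$
\frac{F(\cL')}{F(\cL^*)}\le1+\theta(\sqrt\beta-1)\le1+\theta(\gamma-1).
$$
For a unit-norm tight frame, $\gamma=N/L$, whereas the middle expression is at most $1+K/L$.

\begin{theorem}\label{th:fast}
For every real factor matrix, with probability at least $1-1/N$, Algorithm \ref{alg1} returns a set with
$$
G(\cS')\ge\big(1-(1+\eps)\eta\big)G(\cS^*).
$$
\end{theorem}
\begin{IEEEproof}
By Theorem \ref{th:exact} we may assume $K<N-L$.

We first analyze one round. Let $\by$ minimize $H_\mu$ on the cube, and put $\Delta(\bx)=H_\mu(\bx)-H_\mu(\by)$. Let $\bz$ minimize $H_\mu(\bx)-\langle\bw,\bx\rangle=f(\bx)-2\mu(|\bx|-L)$ on the cube. By \eqref{coord}, $g_i(\bz)\le\mu$ whenever $z_i>0$, so Theorem \ref{th:key}(a) gives $\langle\bw,\bz\rangle\le\mu K$. For every $\bx$ in the cube, the minimality of $\bz$ now yields
$$
\langle\bw,\bx\rangle\le H_\mu(\bx)-H_\mu(\bz)+\langle\bw,\bz\rangle\le\Delta(\bx)+\mu K .
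$$
We apply this to $\bx$ and to $\by$ and use $(x_i-y_i)^2\le x_i+y_i$ to get
\begin{equation}\label{var}
\sum_iw_i(x_i-y_i)^2\le\Delta(\bx)+2\mu K .
\end{equation}
Let $\bx_{\rm new}$ be the result of one coordinate step. It is at least as good as replacing $x_i$ by $x_i+\tau(y_i-x_i)$, where $\tau=\delta/6$. By \eqref{coord}, convexity and \eqref{var},
$$
\begin{aligned}
\E\{\Delta(\bx_{\rm new})\mid\bx\}&\le\Delta(\bx)+\frac\tau N\langle\nabla H_\mu(\bx),\by-\bx\rangle+\frac{\tau^2}N\sum_iw_i(x_i-y_i)^2\\
&\le\Delta(\bx)-\frac\tau N\Big[\Delta(\bx)-\tau\big(\Delta(\bx)+2\mu K\big)\Big].
\end{aligned}
$$
If $\Delta(\bx)>\delta\mu K$, then $\Delta(\bx)+2\mu K\le3\Delta(\bx)/\delta$, and the last line is at most $(1-\frac\delta{12N})\Delta(\bx)$. Since $\Delta$ never increases, the mean of $\Delta\cdot\mathbf{1}\{\Delta>\delta\mu K\}$ shrinks by this factor at every step. Initially $\Delta(\mathbf{0})\le2\mu N$. By Markov's inequality, the round ends with $\Delta>\delta\mu K$ with probability at most $\frac{2N}\delta e^{-\delta I/(12N)}\le\frac1{NJ}$. So, with probability at least $1-1/N$, every round ends with
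\begin{equation}\label{acc}
H_\mu(\bx)\le\min H_\mu+\delta\mu K .
\end{equation}
We assume this from now on.

Next we bound the final prices. Put $\Lambda=L\Gamma/(N^2-L^2)$. Then $\Lambda K=\eta\Gamma$, and $\lambda(L)\le\Lambda$ by \eqref{lam}. Let $\ell=L+K/2$. Since $\ell\le3L/2$ and $N-\ell\ge(N-L)/2$, \eqref{lam} also gives $\lambda(\ell)\le3\Lambda$. Convexity of $\phi^2$ gives $\phi(\ell)^2\le\phi(L)^2+3\Lambda K$. Evaluating $H_\mu$ at a point that attains $\phi(\ell)$ and using Theorem \ref{th:key}(b), we obtain
$$
\min H_\mu\le\phi(L)^2+6\Lambda K-\mu K .
$$
On the other hand, if $|\bx|\le L$ and $\mu\ge\Lambda$, then convexity of $\phi^2$ gives
$$
H_\mu(\bx)\ge\phi(|\bx|)^2+2\lambda(L)(L-|\bx|)\ge\phi(L)^2 .
$$
By \eqref{acc}, a round that ends with $|\bx|\le L$ therefore has $\mu\le6\Lambda/(1-\delta)\le7\Lambda$. Hence $\mu^-\le7\Lambda$ at all times. Moreover, $\phi(L)\le\frac LN\phi(N)$ implies $\Lambda\ge LF(\cN)/N^2$. At termination we thus have
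$$
\mu^+-\mu^-=2^{-J}F(\cN)\le\frac{\eps\Lambda}{4L},\qquad\mu^+\le8\Lambda .
$$

It remains to combine the two endpoints. Let $\bx^*$ attain $\phi(L)$. Then $H_\mu(\bx^*)=h(\bx^*)\le\phi(L)^2+\Lambda K$ for every $\mu$, by Theorem \ref{th:key}(b). Both final pairs satisfy
$$
H_{\mu^\pm}(\bx^\pm)\le h(\bx^*)+\eps\Lambda K/2 .
$$
For a pair produced in Step 7 this follows from \eqref{acc}. For a pair from Step 3 the left side is nonpositive, because $h(\mathbf{1})\le2F(\cN)$. Write $\bar\bx=\alpha\bx^-+(1-\alpha)\bx^+$. Then $\alpha(L-|\bx^-|)=(1-\alpha)(|\bx^+|-L)\le L$, and convexity of $h$ gives
$$
h(\bar\bx)\le\alpha H_{\mu^-}(\bx^-)+(1-\alpha)H_{\mu^+}(\bx^+)+2(\mu^+-\mu^-)L\le\phi(L)^2+(1+\eps)\Lambda K .
$$
As $F(\cL')\le\widetilde F(\bar\bx)\le h(\bar\bx)$, we conclude that $G(\cS')\ge(1-(1+\eps)\eta)\Gamma$. The coefficient is positive because $\eta<1/2$, and the theorem follows.
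\end{IEEEproof}

\subsection{Optimality of the Approximation Factor}
We now show that the loss $\eta$ cannot be reduced by a constant factor, even for the matrices considered in \cite{FFW}.

\begin{theorem}\label{th:hard}
For all rational $\rho,\eps\in(0,1)$ there is $\kappa_0>0$ such that the following holds for every rational $\kappa\in(0,\kappa_0)$. It is NP-hard to find a feasible set with
$$
G(\cS')\ge\big(1-(1-\eps)\eta\big)G(\cS^*),
$$
even if $\bPsi$ is entrywise nonnegative, non-orthogonal and of full column rank, $N=\lceil L/\rho\rceil$, and $\kappa/2\le K/N\le\kappa$.
\end{theorem}

We reduce from Label Cover. An instance is a $D$-regular graph on $n$ vertices with a map $\pi_{e,v}:[q]\to[q]$ for each edge $e$ and each end $v$ of $e$. A labeling $(a_v)$ satisfies $e=vv'$ if $\pi_{e,v}(a_v)=\pi_{e,v'}(a_{v'})$. For every $\delta>0$ there are constants $q$ and $D$ for which it is NP-hard to distinguish between the following cases \cite{ALMSS,Raz,Fei}.
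\begin{itemize}
\item \emph{Yes}: some labeling satisfies every edge.
\item \emph{No}: no labeling satisfies more than a fraction $\delta$ of the edges.
\end{itemize}
The usual statement has a bipartite graph with constant degrees $d_1$ and $d_2$ on its two sides. To make it regular, replace each vertex of degree $d_j$ by $d_j$ copies and each edge by a complete bipartite graph. This does not change the optimal fraction of satisfied edges, as one sees by choosing a random copy of each vertex.

The next lemma is the core of the reduction. We write $\bT(\cA)$ for $\bT(\mathbf{1}_\cA)$.

\begin{lemma}\label{le:gadget}
Let $1/\delta\ge20$ be an integer. There are integers $p$ and $s$, depending only on $\delta,q,D$, and a polynomial-time construction of a $0/1$ matrix with $N_0=nqp^2$ rows, $K_0=nsp$ columns and $s$ ones in each row, with the following property. Put $\lambda_0=ps$, $L_0=np^2$, and, for a set $\cA$ of rows,
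$$
\Phi(\cA)=\|\bT(\cA)-p\mathbf{I}\|_F^2=F(\cA)-2\lambda_0|\cA|+p^2K_0 .
$$
In the Yes case, some $\cA$ with $|\cA|=L_0$ has $\Phi(\cA)\le\lambda_0K_0$. In the No case, every $\cA$, of any size, has $\Phi(\cA)\ge(2-18\delta)\lambda_0K_0$.
\end{lemma}
\begin{IEEEproof}
\emph{Construction.} By Dirichlet's theorem, choose a prime $p>q$ with $p\equiv1\pmod{\delta^{-3}D2^q}$, so large that $s_0=\delta^2(p-1)$ satisfies $2q^2\sqrt p\le\delta s_0$. In particular $1/s_0\le\delta$. Let $\Omega$ be the subgroup of $\mathbb{F}_p^*$ of order $s_0$. Put
$$
s_1=\delta s_0,\qquad s=s_0+s_1\le p,\qquad c=s_1/(D2^{q-1}).
$$
These are integers, and $\lambda_0K_0=np^2s^2$.

The columns come in blocks, each consisting of $p$ columns indexed by $\mathbb{F}_p$. Each vertex $v$ has \emph{private} blocks $(v,\omega)$ for $\omega\in\Omega$. Each edge $e$ has \emph{shared} blocks $(e,B,j)$ for $B\subseteq[q]$ and $j\in[c]$. In total there are $ns_0$ private blocks and $ns_1$ shared blocks.

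Orient the edges arbitrarily. A pair $(v,a)$ with $a\in[q]$ \emph{uses} all private blocks of $v$. It uses $(e,B,j)$ if $v$ is the tail of $e$ and $\pi_{e,v}(a)\in B$, or if $v$ is the head of $e$ and $\pi_{e,v}(a)\notin B$. So it uses exactly $s$ blocks. For each pair, assign distinct abscissae in $\mathbb{F}_p$ to the blocks that it uses, giving the abscissa $\omega$ to $(v,\omega)$. The pair $(v,a)$ has one row for each $\boldsymbol{b}=(b_1,b_0)\in\mathbb{F}_p^2$. In a used block with abscissa $\omega$, this row has a single one, at position $a\omega^2+b_1\omega+b_0$. Its other entries are zero.

\emph{The Yes case.} Let $\cA$ consist of all rows of the pairs $(v,a_v)$ of a satisfying labeling. Every block is used by exactly one of these pairs, so every diagonal entry of $\bT(\cA)$ equals $p$. The values at two distinct abscissae determine $\boldsymbol{b}$. Hence an off-diagonal entry equals $1$ if its two columns lie in different blocks used by the same chosen pair, and equals $0$ otherwise. Thus $\Phi(\cA)=np^2s(s-1)\le\lambda_0K_0$.

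\emph{The No case: diagonal entries.} We may assume $\Phi(\cA)\le2np^2s^2$. Let $y_{v,a}$ be the fraction of the rows of $(v,a)$ that belong to $\cA$, and let $\sigma_v=\sum_ay_{v,a}$. Define $\bz_{e,v}\in\mathbb{R}^q$ by $z_{e,v}(m)=\sum_{a:\pi_{e,v}(a)=m}y_{v,a}$. We write $\E_v$ and $\E_e$ for averages over vertices and over edges $e=vv'$.

Let the load $Y$ of a block be the sum of $y_{v,a}$ over the pairs that use it. The $p$ diagonal entries of $\bT(\cA)$ in that block add up to $p^2Y$, so they contribute at least $p^3(Y-1)^2$ to $\Phi(\cA)$. A private block of $v$ has load $\sigma_v$, and therefore
\begin{equation}\label{sig}
\E_v(\sigma_v-1)^2\le\frac{2s^2}{s_0p}\le2(1+\delta)^2\delta^2\le3\delta^2 .
\end{equation}
If $e$ has tail $v$ and head $v'$, then $(e,B,j)$ has load $\sigma_{v'}+\sum_{m\in B}(z_{e,v}(m)-z_{e,v'}(m))$. For uniform $B$, this load has variance $\frac14\|\bz_{e,v}-\bz_{e,v'}\|^2$, which is a lower bound on the mean of $(Y-1)^2$. Summing over the $ns_1$ shared blocks gives
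\begin{equation}\label{agree}
\E_e\|\bz_{e,v}-\bz_{e,v'}\|^2\le\frac{8s^2}{s_1p}\le8(1+\delta)^2\delta\le9\delta .
\end{equation}

Label the vertices independently, giving $v$ the label $a$ with probability $y_{v,a}/\sigma_v$, or any label if $\sigma_v=0$. Let $\psi_e\in[0,1]$ be the probability that $e$ is satisfied. Then $\E_e\psi_e\le\delta$ and $\langle\bz_{e,v},\bz_{e,v'}\rangle=\sigma_v\sigma_{v'}\psi_e$. We have $\sigma_v\sigma_{v'}\le\frac12(\sigma_v^2+\sigma_{v'}^2)\le2+(\sigma_v-1)^2+(\sigma_{v'}-1)^2$. So regularity and \eqref{sig} give $\E_e\langle\bz_{e,v},\bz_{e,v'}\rangle\le2\delta+6\delta^2$. Since $y_{v,a}\ge0$, we also have $\sum_ay_{v,a}^2\le\|\bz_{e,v}\|^2$. With \eqref{agree}, this yields
\begin{equation}\label{spread}
\E_v\sum_ay_{v,a}^2\le\E_e\Big[\langle\bz_{e,v},\bz_{e,v'}\rangle+\tfrac12\|\bz_{e,v}-\bz_{e,v'}\|^2\Big]\le7\delta .
\end{equation}
Thus, at a typical vertex, $\cA$ mixes many labels. We now show that this nearly doubles the off-diagonal cost.

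\emph{The No case: off-diagonal entries.} The sum of the squared off-diagonal entries of $\bT(\cA)$ counts the quadruples formed by an ordered pair of rows of $\cA$ and an ordered pair of distinct columns in which both rows equal one. Pairs of equal rows contribute $np^2s(s-1)\,\E_v\sigma_v$.

Fix $v$ and labels $a\ne a'$. The rows $(v,a,\boldsymbol{b})$ and $(v,a',\boldsymbol{b}')$ agree in the private blocks $\omega\ne\omega'$ exactly when the difference of their polynomials is $(a-a')(X-\omega)(X-\omega')$, that is, when
$$
\boldsymbol{b}-\boldsymbol{b}'=(a-a')(-\omega-\omega',\ \omega\omega').
$$
Let $\mathbf{C}$ be the matrix whose $(\boldsymbol{b},\boldsymbol{b}')$ entry counts these ordered pairs $(\omega,\omega')$. It is a convolution on $\mathbb{F}_p^2$, so the characters form an orthogonal eigenbasis. With $\chi(t)=\exp(2\pi\mathrm{i}t/p)$, the eigenvalues are
$$
\sum_{\omega,\omega'\in\Omega,\ \omega\ne\omega'}\chi\big(\xi_1(\omega+\omega')+\xi_2\omega\omega'\big),\qquad(\xi_1,\xi_2)\in\mathbb{F}_p^2 .
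$$
The constant vector corresponds to $(0,0)$ and has eigenvalue $s_0(s_0-1)$.

We claim that all other eigenvalues have modulus at most $2s_0\sqrt p$. Adding the terms with $\omega=\omega'$ changes the sum by at most $s_0$. If $\xi_2\ne0$, the completed sum is a bilinear form of the $p\times p$ Fourier matrix $(\chi(\xi_2\omega\omega'))$, which has norm $\sqrt p$, in two vectors of norm $\sqrt{s_0}$. So its modulus is at most $s_0\sqrt p$. If $\xi_2=0$ and $\xi_1\ne0$, the completed sum is $W^2$, where $W=\sum_{\omega\in\Omega}\chi(\xi_1\omega)$. Since $\Omega$ is a group, the same bilinear bound gives
$$
|W|^2\le s_0|W|=\Big|\sum_{\omega,\omega'\in\Omega}\chi(\xi_1\omega\omega')\Big|\le s_0\sqrt p .
$$
This proves the claim.

Evaluate $\mathbf{C}$ on the indicator vectors of the selected rows of $(v,a)$ and $(v,a')$, which have norm at most $p$, and split off their constant components. As in the expander mixing lemma, the ordered pair $(a,a')$ contributes at least
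$$
p^2\big[s_0(s_0-1)\,y_{v,a}y_{v,a'}-2s_0\sqrt p\,\big]
$$
quadruples. We sum over $v$ and $a\ne a'$, add the pairs of equal rows, and discard all other quadruples. This gives
$$
\frac{\Phi(\cA)}{np^2s^2}\ge\Big(1-\frac1s\Big)\E_v\sigma_v+\frac{s_0(s_0-1)}{s^2}\,\E_v\Big[\sigma_v^2-\sum_ay_{v,a}^2\Big]-\frac{2q^2\sqrt p}{s_0}.
$$
By \eqref{sig}, $\E_v\sigma_v\ge1-2\delta$ and $\E_v\sigma_v^2\ge1-4\delta$. Also $s_0(s_0-1)/s^2\ge1-3\delta$. By \eqref{spread}, the right side is at least
$$
(1-3\delta)+(1-3\delta)(1-11\delta)-\delta\ge2-18\delta .
$$
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:hard}]
Apply Lemma \ref{le:gadget} with $\delta\le\eps/20$. Each column of the matrix contains at most $2qp$ ones, so each row of $\bT(\mathbf{1})$ has sum at most $2qps$. Hence there is a constant $C\ge1$, depending only on $\delta$, such that $N_0\le CK_0$ and the FP of all $N_0$ rows is at most $C\lambda_0K_0$. Below, $\kappa_0$ is small in terms of $\rho$ and $\delta$, and $n$ is large in terms of all constants. The latter can be arranged by taking disjoint copies of the instance.

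Put $K=K_0+1$, let $k$ be the least positive integer with $\lambda_0k^4\ge\rho K/\kappa$, and set
$$
L=L_0+\lambda_0k^4,\qquad N=\lceil L/\rho\rceil .
$$
For small $\kappa$ and large $n$ we have $K/\kappa\le N\le2K/\kappa$, and both $L$ and $N-L$ are at least $N_0+K$. Add a new zero column to the matrix, and then append $N-N_0$ rows equal to $\be_K/k$.

A feasible set consists of a set $\cA$ of old rows and $\lambda_0k^4-t$ new rows, where $t=|\cA|-L_0$. Its FP is
$$
F(\cA)+\frac{(\lambda_0k^4-t)^2}{k^4}=Z+\Phi(\cA)+\frac{t^2}{k^4},\qquad Z=\lambda_0^2k^4+2\lambda_0L_0-p^2K_0 .
$$
By Lemma \ref{le:gadget}, $F(\cL^*)\le Z+\lambda_0K_0$ in the Yes case, and $F(\cL^*)\ge Z+(2-18\delta)\lambda_0K_0$ in the No case.

Every feasible set has at least $L-N_0$ new rows. Therefore
$$
G(\cS^*)\le C\lambda_0K_0+\frac{(N-N_0)^2-(L-N_0)^2}{k^4}\le C\lambda_0K+\lambda_0\frac{N^2-L^2}{L-L_0}.
$$
Here $\eta=KL/(N^2-L^2)\le\kappa/(1-\rho)$ and $L_0/L\le C\kappa/\rho$. So, for small $\kappa$ and large $n$,
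$$
\eta\,G(\cS^*)\le\lambda_0K\Big(C\eta+\frac L{L-L_0}\Big)\le(1+\delta)\lambda_0K_0 .
$$
In the Yes case, a set with the stated guarantee thus satisfies
$$
F(\cL')\le F(\cL^*)+(1-\eps)\eta\,G(\cS^*)\le Z+(2-19\delta)\lambda_0K_0 .
$$
Its FP separates the two cases with a margin of $\delta\lambda_0K_0$.

It remains to ensure full column rank. Add $\zeta$ to the entries $(i,i)$ for $i\in[K]$. The determinant of the first $K$ rows is a monic polynomial of degree $K$ in $\zeta$, so it is nonzero for some $\zeta=j/(15N^4)$ with $j\in[K+1]$. Each inner product of two rows was at most $K$ and changes by at most $3\zeta$. So every value of $F$ changes by at most $3\zeta(2K+3)N^2\le1$, and the margin absorbs this for large $n$. The matrix is nonnegative. It is non-orthogonal, because columns from two private blocks of one vertex have a positive inner product.
\end{IEEEproof}

\section{Algorithm for Sampling Tensors}
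We now treat Problem \eqref{P} for any $R$. Let $\phi_r$, $\lambda_r$ and $\widetilde F_r$ be the functions of Section III for the matrix $\bPsi_r$.

\subsection{The Algorithm}
The division of the budget among the modes is not a convex problem. We generate candidate sets for each mode from a fine grid of budgets, and then combine them by dynamic programming.

\begin{algorithm}[H]
\caption{Relaxation and Rounding for Tensor Signals}\label{alg2}
{\bf Input:} $\bPsi_r\in\mathbb{R}^{N_r\times K_r}$, $r=1,\dots,R$; $L$; $\eps\in(0,1/2]$

1: Set $J=\lceil2RN/\eps\rceil$.

2: {\bf For} each $r$ and each $\ell\in[K_r,N_r]$ with $J\ell\in\mathbb{Z}$ {\bf do}

3: \qquad Compute a point attaining $\phi_r(\ell)$ and round it by Lemma \ref{le:pipage}. Let $\cA_r(\ell)$ be the set of coordinates equal to $1$.

4: \qquad Let $\cB_r(\ell)$ be $\cA_r(\ell)$ together with the fractional coordinate. If there is none, add any other row of $\cN_r$, if one exists.

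5: {\bf End}

6: {\bf Return} a feasible union of these sets, one from each mode, that minimizes $F$.
\end{algorithm}

For Step 6, let $v_r(j)$ be the least FP of a candidate of size $j$ in mode $r$. The recursion $V_r(m)=\min_jV_{r-1}(m-j)\,v_r(j)$, taken over attainable sizes and started from $V_0(0)=1$, finds the best union in $\mathcal{O}(NL)$ operations. At most $JN$ convex quadratic programs are solved. The running time is therefore polynomial in the input size and $1/\eps$.

\subsection{Near-optimality for Tensor Signals}
Applying Theorem \ref{th:exact} in each mode would multiply $R$ losses, and a mode from which few rows are discarded would have $\theta=1$. The next theorem shows that the totals $N$, $L$ and $K$ govern the loss, apart from a term caused by the constraints $|\cL_r|\ge K_r$.

\begin{theorem}\label{th:tensor}
For all real factor matrices, Algorithm \ref{alg2} returns a feasible set with
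$$
G(\cS')\ge(1-\bar\eta-\eps)\,G(\cS^*),\qquad\bar\eta=\max\Big\{\eta(N,L,K),\ \max_r\eta(N_r,K_r,K_r)\Big\}.
$$
In particular, $\bar\eta\le\max\big\{\frac{KL}{N^2-L^2},\ \max_r\frac{K_r^2}{N_r^2-K_r^2}\big\}$.
\end{theorem}
\begin{IEEEproof}
Scale the matrices so that $\phi_r(N_r)=1$ for all $r$. Let $(\ell_r)$ minimize $\prod_r\phi_r(\ell_r)^2$ over the real vectors with $K_r\le\ell_r\le N_r$ and $\sum_r\ell_r=L$, and let $\Pi$ be the minimum. Then $G(\cS^*)\le1-\Pi$. An integer allocation has $L_r\le N_r-1$ for some $r$, and $\phi_r(L_r)\le L_r/N_r$, so $1-\Pi\ge1/N$. Put
$$
M_r=N_r-\ell_r,\qquad k_r=\min\{K_r,M_r\},\qquad b_r=\phi_r(\ell_r)^2+k_r\lambda_r(\ell_r).
$$
We will prove
\begin{equation}\label{two}
F(\cL')\le\prod_rb_r+\frac{2R}J\qquad\text{and}\qquad\prod_rb_r\le(1-\bar\eta)\Pi+\bar\eta .
\end{equation}
Since $2R/J\le\eps/N\le\eps(1-\Pi)$, these give $G(\cS')\ge(1-\bar\eta-\eps)(1-\Pi)$, and the theorem follows.

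\emph{The first inequality.} Let $\ell_r'=\lfloor J\ell_r\rfloor/J$. It has the same integer part as $\ell_r$. Let $\alpha_r$ and $\alpha_r'$ be the fractional parts of $\ell_r$ and $\ell_r'$. The function
$$
Y_r(\alpha)=(1-\alpha)F_r(\cA_r(\ell_r'))+\alpha F_r(\cB_r(\ell_r'))
$$
is affine and nondecreasing, and maps $[0,1]$ into $[0,1]$. The number $Y_r(\alpha_r')$ is the value of $\widetilde F_r$ at the rounded point in Step 3. Recall that $\phi_r$ and $\lambda_r$ are nondecreasing and $\lambda_r\le1$. So Lemma \ref{le:pipage} and \eqref{key} give $Y_r(\alpha_r')\le b_r+1/J$, and hence $Y_r(\alpha_r)\le b_r+2/J$. Replacing the factors $Y_r(\alpha_r)\le1$ one at a time by $\min\{Y_r(\alpha_r),b_r\}$, we get
$$
\prod_rY_r(\alpha_r)\le\prod_rb_r+2R/J .
$$
The sum $\sum_r\alpha_r$ is an integer, and the product on the left is concave along every direction $\be_r-\be_{r'}$. As in Lemma \ref{le:pipage}, we can round the fractional $\alpha_r$ to $0$ or $1$ without changing their sum or increasing the product. The result describes a feasible union of candidates, which Step 6 considers.

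\emph{The second inequality.} If $\Pi=0$, then some $b_r$ is zero and there is nothing to prove. Otherwise let $t_r^-$ and $t_r^+$ be the one-sided derivatives of $\log\phi_r$ at $\ell_r$, the latter being defined when $M_r>0$. Let $t$ be the least of the $t_r^+$, attained in mode $r_0$. By \eqref{slopes}, $t\ge1/\ell_{r_0}\ge1/L$.

If $\ell_r>K_r$, then $t_r^-\le t$. For $r=r_0$ this is part of \eqref{slopes}. For $r\ne r_0$ it holds because moving a little budget from $r$ to $r_0$ cannot decrease the product. Set $t_r=t$ for these modes. If $\ell_r=K_r$, set $t_r=t_r^+$, so that $t_r\ge\max\{t,1/K_r\}$. In both cases $t_r^-\le t_r$, and $t_r\le t_r^+$ whenever $M_r>0$. Hence, using \eqref{slopes},
$$
b_r\le\phi_r(\ell_r)^2(1+t_rk_r),\qquad\phi_r(\ell_r)(1+t_rM_r)\le1 .
$$
Let $\Xi(X)=1-\bar\eta+\bar\eta X$. It now suffices to show that
\begin{equation}\label{claim}
\prod_r(1+\tau_rk_r)\le\Xi\Big(\prod_r(1+\tau_rM_r)^2\Big)
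\end{equation}
holds for $\tau_r=t_r$, because then $\prod_rb_r\le\Pi\,\Xi(1/\Pi)=(1-\bar\eta)\Pi+\bar\eta$.

We first take $\tau_r=t$ for all $r$. Let $E_j$ be the $j$-th elementary symmetric polynomial. On nonzero nonnegative vectors, $E_j/E_1$ is nondecreasing in each variable for $j\ge1$. Indeed, the numerator of its partial derivative is $E_1E_{j-1}-E_j$, evaluated at the other variables, and this is nonnegative. Since $k_r\le M_r$ and $0<\sum_rk_r\le\theta\sum_rM_r$, we obtain $E_j(k_1,\dots,k_R)\le\theta E_j(M_1,\dots,M_R)$ for $j\ge1$. Let $Q=\prod_r(1+tM_r)$, so that $Q\ge1+t(N-L)\ge N/L$. Expanding in powers of $t$ gives
\begin{equation}\label{equal}
\prod_r(1+tk_r)-1\le\theta(Q-1)=\frac{\theta}{Q+1}(Q^2-1)\le\eta(N,L,K)(Q^2-1).
\end{equation}
This proves \eqref{claim} when all $\tau_r$ equal $t$.

We now raise $\tau_r$ from $t$ to $t_r$ in the modes with $\ell_r=K_r$, one mode at a time, and show that \eqref{claim} persists. Let $P_0$ and $Q_0$ be the current products of $1+\tau_jk_j$ and of $1+\tau_jM_j$ over $j\ne r$. The function
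$$
\varphi(\tau)=\Xi\big(Q_0^2(1+\tau M_r)^2\big)-P_0(1+\tau k_r)
$$
is convex, and $\varphi(t)\ge0$. If $\varphi(0)<0$, then convexity gives $\varphi(t_r)\ge0$, as required. If $\varphi(0)\ge0$, then $P_0\le\Xi(Q_0^2)$. Since $1+t_rM_r\ge N_r/K_r$, the computation \eqref{equal} for the single mode $r$, with $\eta(N_r,K_r,K_r)\le\bar\eta$, gives $1+t_rk_r\le\Xi((1+t_rM_r)^2)$. For $X,X'\ge1$ we have
$$
\Xi(XX')-\Xi(X)\Xi(X')=\bar\eta(1-\bar\eta)(X-1)(X'-1)\ge0 .
$$
Multiplying the two bounds therefore gives $\varphi(t_r)\ge0$ in this case too. This establishes \eqref{claim}, and with it \eqref{two}.
\end{IEEEproof}

\section{Numerical Values of the Factors}
Table \ref{tab2} evaluates the proved factors for several problem sizes, truncated to three decimals and with $\eps\to0$. These are worst-case guarantees, not experimental results. The first row shows that the semidefinite programming bound can remain the better one when $K$ is comparable to $N-L$.

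\begin{table}[h]
\centering
\caption{Guaranteed fraction of the optimal reduction of the FP}\label{tab2}
\begin{tabular}{cccccc}
\hline\hline
$(N_r)$ & $(K_r)$ & $L$ & FFW \cite{FFW} & \cite{AuS} ($R=1$), \cite{SRCG} ($R\ge2$) & Theorems \ref{th:exact} and \ref{th:tensor}\\\hline
200 & 40 & 100 & 0.666 & 0.929 & 0.866\\
200 & 40 & 50 & 0.800 & 0.929 & 0.946\\
400 & 40 & 200 & 0.666 & 0.929 & 0.933\\
10000 & 40 & 5000 & 0.666 & 0.929 & 0.997\\
(90, 100, 110) & (10, 20, 15) & 90 & -- & 0.632 & 0.950\\
(512, 512) & (40, 40) & 400 & -- & 0.632 & 0.963\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}
For vector signals at a fixed sampling rate, and assuming $\mathrm{P}\ne\mathrm{NP}$, the best factor achievable in polynomial time for the reduction of the FP is
$$
1-(1+o(1))\frac{KL}{N^2-L^2}\qquad\text{as }K/N\to0 .
$$
This holds both for arbitrary and for nonnegative factor matrices (Theorems \ref{th:exact} and \ref{th:hard}). For fixed $\eps$, a loss within a factor $1+\eps$ of $\eta$ costs only a polylogarithmic factor more than FFW (Theorem \ref{th:fast}). A guarantee of the same form holds for tensors of every order (Theorem \ref{th:tensor}). All of these results concern the FP and not directly the mean square error. We have not determined the optimal factor when $K$ is comparable to $N-L$, and we do not claim that the tensor factor is optimal for $R\ge2$.

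\end{document}
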